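\documentclass[10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{Logarithmic convergence at eigenvalue crossings of parameter-dependent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an elliptic self-adjoint operator that is affine in countably many parameters, and ask how well its eigenpairs can be approximated by polynomials when the eigenspace of interest is not isolated. If the influence of the $m$th parameter decays like $m^{-s}$, $s>1$, then $N$ polynomials approximate any eigenvalue with uniform error $O((\log N)^{-s})$. Convergence really is this slow. At an interior regular double crossing of codimension $d\in\{1,2\}$, which the $m$th parameter splits at the order $m^{-s}$, the $L^q$ error is at least of order $(\log N)^{-s(1+d/q)}$ for the eigenvalue and $(\log N)^{-sd/q}$ for the projection of a reference eigenvector. These orders are exact if all crossings of the eigenvalue are regular of codimension $d$. For $q\ge2$ the lower bounds hold in every real orthonormal system of product functions. For the diffusion operator on the unit square with a full tensor sine expansion of the coefficient, we prove a converse to the known convergence theory without any genericity assumption. If the gap of an eigenspace closes at an interior parameter, then no orthonormal basis of that eigenspace can be approximated at an algebraic rate by polynomials with monotone index sets.
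\end{abstract}

\section{Introduction}

Eigenvalue problems with a large number of parameters occur when the coefficients of a vibrating structure are uncertain and are expanded in a series. Sparse polynomial methods suit such problems well. If the solution is analytic in the parameters and the series decays algebraically, the error decays algebraically in the number $N$ of polynomials, even when there are infinitely many parameters \cite{CDS,CCS}.

For eigenvalue problems this theory needs a spectral gap. Andreev and Schwab \cite{AS} developed it for simple eigenvalues. Grubi\v si\'c, Hakula and Laaksonen \cite{GHL} extended it to \emph{isolated eigenspaces}, whose eigenvalues may cross one another but stay away from the rest of the spectrum. Their collocation method gives up the individual eigenpairs, and they leave methods for non-smooth eigenpairs to future work. Local analyticity of eigenspaces is also studied in \cite{DE}, and algorithms that follow eigenvalues through crossings are given in \cite{ABB,PB}.

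It is well understood that a crossing destroys smoothness. To our knowledge, it has not been determined what a crossing costs. With finitely many parameters a kink only lowers the convergence to an algebraic order. One might therefore expect a reduced algebraic order for a rapidly decaying infinite series as well. This expectation fails for the first test problem of \cite{GHL}.

\begin{exm}[Model problem]\label{ex:model}
Consider $-\nabla\cdot(a\nabla u)=\mu u$ on the unit square with Dirichlet conditions and
\[
a(x,y)=a_0+\sum_{m\ge1}(m+1)^{-\varsigma}\sin(m\pi x_1)\,y_m,\qquad y_m\in[-1,1],
\]
where $a_0\ge1$ is constant and $\varsigma\ge3$. The eigenvalues $\mu_2\le\mu_3$ meet at $y=0$. Their joint eigenspace is isolated and can be approximated at an algebraic rate. We show that the best mean square error for $\mu_2$ itself has the exact order
\[
(\log N)^{-3(\varsigma+1)/2}.
\]
For the projection of $\sin(2\pi x_1)\sin(\pi x_2)$ onto the second eigenvector, the exact order is $(\log N)^{-(\varsigma+1)/2}$.
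\end{exm}

The general principle is that $N$ polynomials resolve a crossing only down to gaps of size $(\log N)^{-s}$, where $m^{-s}$ is the influence of the $m$th parameter. Theorem~\ref{thm:upper} shows that this resolution can be reached. Theorem~\ref{thm:lower} shows that it cannot be improved at a regular interior crossing that is split at this order. In the mean square norm the same obstruction applies to tensor wavelets and to piecewise polynomials on adaptively chosen boxes, which are the usual remedies for non-smoothness. For a diffusion operator on the square whose coefficient has a full tensor sine expansion, Theorem~\ref{thm:converse} removes all hypotheses on the crossing, including its multiplicity. For that operator isolation is necessary for algebraic convergence, except when the gap closes only on the boundary of the parameter domain.

The closest results we know concern other functions. Adcock, Griebel and Maier \cite{AGM} exclude algebraic rates in the worst case over all Lipschitz operators, under Gaussian measures. Such a bound does not apply to a given eigenvalue, which near a crossing is an explicit algebraic function of finitely many analytic functions. Subalgebraic upper bounds for ridge functions of countably many variables are given in \cite{Ridge}. Our upper bound adapts the index-dependent radii of \cite{CDS}. Our lower bound tests against a function that correlates poorly with all products, as in the discrepancy method of communication complexity. The topological argument in Section~\ref{sec:general} follows the line of \cite{FRS}.

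Section~\ref{sec:problem} fixes the setting. Upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and applied to the diffusion equation in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} contains concluding remarks.

\section{Problem formulation}\label{sec:problem}

\subsection{Affine families of operators}

We use the setting of \cite{GHL}. Let $V\subset H\subset V^*$ be real separable Hilbert spaces with dense and compact embeddings. Let $b_m$, $m\ge0$, be bounded symmetric bilinear forms on $V$, with operators $B_m\colon V\to V^*$. Throughout we assume that, for some $c_0>0$ and $\varsigma>1$,
\begin{equation}\label{eq:standing}
b_0(v,v)\ge c_0\|v\|_V^2,\qquad |b_m(u,v)|\le c_0\kappa_m\|u\|_V\|v\|_V,\qquad \sum_{m\ge1}\kappa_m<1,\qquad \kappa_m\lesssim m^{-\varsigma}.
\end{equation}
Implied constants may depend on the family and on the function and norm considered, but not on $N$ or on other running indices. Let $\Gamma=[-1,1]^\N$ carry the uniform probability measure $\nu$. The points of $\Gamma^\circ=(-1,1)^\N$ are called \emph{interior}.

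The operator $B(y)=B_0+\sum_m y_mB_m$ has eigenvalues $\mu_1(y)\le\mu_2(y)\le\cdots$. Choose measurable $H$-orthonormal eigenvectors $u_i(y)$; our results hold for every such choice. For a finite $J\subset\N$ let $U_J(y)$ be the span of $\{u_i(y)\}_{i\in J}$, and let $P_J(y)$ be the orthogonal projection onto it. The eigenspace $U_J$ is \emph{isolated} if $\mu_i(y)\ne\mu_j(y)$ for all $y\in\Gamma$, $i\in J$ and $j\notin J$. By compactness this agrees with the definition in \cite{GHL}.

For $1<\gamma\le\varsigma$ let $X_\gamma$ be the Banach space of complex sequences with norm $\|z\|_\gamma=\sum_m m^{-\gamma}|z_m|$. It contains $\Gamma$ as a compact subset. We extend the forms $b_m$ and $(\cdot,\cdot)_H$ bilinearly to complex vectors. The inverse $K(z)=B(z)^{-1}$ is analytic and bounded near $\Gamma$ in $X_\gamma$, and $\partial_mK=-KB_mK$. We say that the family has \emph{order} $s>1$ if, for some $\gamma$,
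\begin{equation}\label{eq:order}
\|\partial_mK(z)\|_{H\to H}\lesssim m^{-s}\qquad\text{uniformly in a neighbourhood of $\Gamma$ in $X_\gamma$.}
\end{equation}
Every family has order $\varsigma$. Oscillating coefficients can give a higher order.

\subsection{Approximation errors}

A set $\cA$ of finitely supported multi-indices is \emph{monotone} if $\alpha\in\cA$ and $\alpha'\le\alpha$ imply $\alpha'\in\cA$. For a bounded function $f$ on $\Gamma$ with values in a Hilbert space, and $1\le q\le\infty$, put
\[
E_N(f)_q=\inf\Big\{\Big\|f-\sum_{\alpha\in\cA}c_\alpha y^\alpha\Big\|_{L^q_\nu}:\ \cA\text{ monotone},\ \#\cA\le N\Big\}.
\]
Eigenvectors are measured in $H$ unless stated otherwise. The sparse collocation operators of \cite{AS,GHL} produce polynomials of this form, so lower bounds for $E_N$ apply to them.

For lower bounds we allow many more approximants. A \emph{product function} is a finite product $\phi(y)=\prod_m\phi_m(y_m)$ of real functions of unit norm in $L^2([-1,1],dt/2)$. For scalar $f$ put
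\[
T_N(f)_q=\inf\Big\{\Big\|f-\sum_jc_j\phi_j\Big\|_{L^q_\nu}:\ \phi_j\text{ product functions},\ \sum_j|c_j|\le N\Big\},
\]
where the sum has any finite number of terms.

\begin{lmm}\label{lmm:compare}
Let $f$ be scalar and $C=2\|f\|_{L^q_\nu}$. Then $E_N(f)_q\ge T_{CN^2}(f)_q$. If $q\ge2$, every linear combination of $N$ orthonormal product functions has error at least $T_{C\sqrt N}(f)_q$.
\end{lmm}

\begin{proof}
It suffices to consider approximants $p$ that are at least as good as $0$, so that $\|p\|_{L^q_\nu}\le C$. The second claim then follows from the Cauchy--Schwarz inequality. For the first, expand $p$ in the orthonormal Legendre polynomials $L_\alpha$, $\alpha\in\cA$. By monotonicity,
\[
\|L_\alpha\|_\infty=\prod_m\sqrt{2\alpha_m+1}\le\prod_m(\alpha_m+1)\le N.
\]
Hence each of the at most $N$ coefficients has modulus at most $CN$.
\end{proof}

The second claim covers arbitrary sets of Legendre polynomials, orthonormal tensor wavelets, and tensor polynomial bases on any partition into boxes parallel to the axes.

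\begin{rmk}\label{rmk:isolated}
For comparison we recall the isolated case. Then $P_J$ is analytic and bounded in a convex neighbourhood of $\Gamma$ in $X_\varsigma$; compare \cite[Theorem~1]{GHL}. Kato's transformation function \cite[II.4.2]{Kato}, taken along segments from the origin, gives a basis that is orthonormal on $\Gamma$ and analytic and bounded near $\Gamma$. By \cite{CCS}, any $f$ that is analytic and bounded near $\Gamma$ in $X_\varsigma$ satisfies $E_N(f)_\infty\lesssim N^{-\rho}$ for all $\rho<\varsigma-1$. This applies to the basis and to the matrix of $B(y)$ in it. By Weyl's inequality, diagonalizing the approximation of that matrix gives each $\mu_i$, $i\in J$, at the same rate.
\end{rmk}

\subsection{Eigenvalue crossings}

The next lemma is standard perturbation theory. It uses the canonical basis of \cite{GHL}, based at an arbitrary point.

\begin{lmm}\label{lmm:reduction}
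Let $\mu$ be an eigenvalue of $B(y^*)$, $y^*\in\Gamma$, of multiplicity $n$, with index set $J$ and orthonormal eigenvectors $v_1,\dots,v_n$. Near $y^*$ in $X_\gamma$ there are bounded analytic functions $e_j(z)\in V$ and $A(z)\in\C^{n\times n}$ with $e_j(y^*)=v_j$ and the following properties. For real $y$, the $e_j(y)$ form an orthonormal basis of $U_J(y)$, and $A(y)$ is the matrix of $B(y)$ in this basis. Moreover,
\[
\partial_mA(y^*)=\big(b_m(v_j,v_k)\big)_{j,k},\qquad \|\partial_mA(z)\|\lesssim\|\partial_mK(z)\|_{H\to H}.
\]
\end{lmm}

\begin{proof}
For an operator $K$ on $H$ close to $K(y^*)$, let $P$ be its Riesz projection for a small circle around $1/\mu$. Let $\mathsf G$ be the matrix with entries $(Pv_j,Pv_k)_H$, and set
\[
e_j=\sum_k(\mathsf G^{-1/2})_{kj}Pv_k,\qquad A^{-1}=\big((Ke_j,e_k)_H\big)_{j,k}.
\]
These are bounded analytic functions of $K$, so the chain rule and Cauchy's estimate give the bound on $\partial_mA$. For $K=K(z)$ the identity $e_j=K(z)\sum_kA_{kj}e_k$ shows analyticity in $V$. Since $(e_j,e_k)_H$ is constant, the derivative $\partial_m(A^{-1})$ at $y^*$ has entries $(\partial_mKv_j,v_k)_H=-\mu^{-2}b_m(v_j,v_k)$. This gives the formula for $\partial_mA(y^*)$.
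\end{proof}

Suppose that $\mu_i(y^*)=\mu_{i+1}(y^*)$ has multiplicity exactly two, and write
\[
A=g_0I+\begin{pmatrix}g_1&g_2\\ g_2&-g_1\end{pmatrix}.
\]
We call $y^*$ a \emph{regular crossing of codimension $d$} in the following two cases.
\begin{itemize}
\item $d=1$: for a suitable choice of $v_1,v_2$ we have $g_2\equiv0$, and $\partial_mg_1(y^*)\ne0$ for some $m$. We put $g=g_1$.
\item $d=2$: with $g=(g_1,g_2)$, the vectors $\partial_mg(y^*)$ span $\R^2$. This is a conical crossing.
\end{itemize}
The first case arises from symmetry or separation of variables, and the second is the generic one. In both cases $g(y^*)=0$, and near $y^*$
\begin{equation}\label{eq:local}
\mu_i=g_0-|g|,\qquad \mu_{i+1}=g_0+|g|.
\end{equation}
Where $g\ne0$, the projections onto the two eigenvectors have the matrices
\begin{equation}\label{eq:localP}
\frac12I\mp\frac1{2|g|}\begin{pmatrix}g_1&g_2\\ g_2&-g_1\end{pmatrix}
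\end{equation}
in the basis $e_1,e_2$.

\section{Polynomial approximation across crossings}\label{sec:upper}

We first approximate oscillating analytic functions, and then write a smoothed eigenvalue as a superposition of them.

\subsection{Functions of exponential type}

\begin{lmm}\label{lmm:type}
Let $s,\gamma>1$ and $r>0$, and let $\bar m$ satisfy $\sum_{m>\bar m}m^{-\gamma}\le r/8$. For all large integers $M$ there is a monotone set $\cA$ in the variables $z=(z_m)_{m>\bar m}$, with $\log\#\cA\lesssim M$ and the following property. If $F$ is analytic in $\{\|z\|_\gamma<r\}$, with values in a Hilbert space, and
\[
\|F(z)\|\le\exp\Big(\sum_{m>\bar m}t_m|\operatorname{Im}z_m|\Big),\qquad t_m=(M/m)^s,
\]
then some polynomial with index set $\cA$ approximates $F$ on the real unit cube with uniform error at most $e^{-M}$.
\end{lmm}

\begin{proof}
Let $c_\alpha$ be the tensor Chebyshev coefficients of $F$. On the Bernstein ellipse with parameter $\rho_m$ we have $|z_m|\le\rho_m$ and $|\operatorname{Im}z_m|\le\rho_m-1$. Cauchy's formula therefore gives
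\[
\|c_\alpha\|\le\prod_{\alpha_m\ne0}2\rho_m^{-\alpha_m}e^{t_m(\rho_m-1)}\qquad\text{whenever}\quad\sum_{\alpha_m\ne0}m^{-\gamma}(\rho_m-1)\le r/2.
\]
Put $n=\sum_{m>M}\alpha_m$ and $x_m=t_m+4nm^{-\gamma}/r$. We choose $\rho_m=e^{1/t_m}$ for $m\le M$ and $\rho_m=1+\alpha_m/x_m$ for $m>M$. In the first range $\rho_m-1\le2/t_m\le2$. Each range thus contributes at most $r/4$ to the constraint, and
\[
\|c_\alpha\|\le\prod_{m\le M,\ \alpha_m\ne0}2e^2e^{-\alpha_m/t_m}\ \prod_{m>M}\frac{(2ex_m)^{\alpha_m}}{\alpha_m!}.
\]

Fix $0<\sigma<\min(s,\gamma)-1$. Define $\lambda_m=e^{1/(2t_m)}$ for $m\le M$ and $\lambda_m=2(m/M)^\sigma$ for $m>M$. Then $\sum_{m>M}\lambda_mx_m\lesssim M+nM^{1-\gamma}$, and the multinomial theorem yields
\[
\sum_\alpha\|c_\alpha\|\lambda^\alpha\le\prod_{m\le M}(1+4e^2t_m)\ \sum_{n\ge0}\frac{(CM+CnM^{1-\gamma})^n}{n!}.
\]
We have $\prod_{m\le M}t_m=(M^M/M!)^s\le e^{sM}$. Once $CM^{1-\gamma}\le1/(4e)$, the last series is at most $e^{2CM}+2$, because $(a+b)^n\le(2a)^n+(2b)^n$ and $n^n\le e^nn!$. Hence $\sum_\alpha\|c_\alpha\|\lambda^\alpha\le e^{C'M}$. In particular the Chebyshev series converges uniformly to $F$.

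The set $\cA=\{\alpha:\lambda^\alpha\le e^{(C'+1)M}\}$ is monotone, and truncation to it gives an error of at most $e^{-M}$. With $u=\max(1,2/\sigma)$,
\[
\#\cA\le e^{u(C'+1)M}\prod_m(1-\lambda_m^{-u})^{-1}.
\]
The factors with $m\le M$ are at most $3t_m$. For $m>M$ we have $\lambda_m^{-u}\le\frac12(M/m)^2$, so these factors have product at most $e^M$. Thus $\log\#\cA\lesssim M$.
\end{proof}

\subsection{Convergence rates}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:standing} and let the family have order $s$. Let $i\in\N$ and $N\ge2$.
\begin{enumerate}
\item[(i)] Without any assumption on gaps or multiplicities, $E_N(\mu_i)_\infty\lesssim(\log N)^{-s}$.
\item[(ii)] Suppose that every point of $\Gamma$ at which $\mu_i$ is multiple is a regular crossing of codimension $d$. Then for $1\le q\le\infty$ and $v\in H$,
\[
E_N(\mu_i)_q\lesssim(\log N)^{-s(1+d/q)},\qquad E_N(P_{\{i\}}v)_q\lesssim(\log N)^{-sd/q}.
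\]
The second bound also holds in the norm of $V$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $f$ be the function to be approximated. Put $\beta=1$ if $f=\mu_i$ and $\beta=0$ otherwise. In case (i) take $q=\infty$, so that $d/q=0$.

\emph{Localization.} By Lemma~\ref{lmm:reduction}, each point of $\Gamma$ is the centre of a ball in $X_\gamma$ on whose real points $f$ is a finite sum
\begin{equation}\label{eq:form}
f=h_0+\sum_jh_j\Phi_j(g).
\end{equation}
Here $h_j$ and $g$ are analytic and bounded in the ball, $g$ maps real points to some $\R^n$, and $|\partial_mg|\le C_1m^{-s}$. In case (i), $g=A$ and $\Phi_1$ is an ordered eigenvalue of a symmetric matrix, which is a Lipschitz function. In case (ii), either $f=h_0$, or we use \eqref{eq:local} and \eqref{eq:localP} with $n=d$ and $\Phi_j(x)=|x|$ or $x_j/|x|$. If the ball is small, regularity of the crossing and Fubini's theorem show that its subset $\{|g|\le\eta\}$ has measure $O(\eta^d)$.

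Choose finitely many such balls, with centres $y^l$ and radii $2r_l$, so that the concentric balls of radii $r_l/2$ cover $\Gamma$. Put $r=\min_lr_l$ and take $\bar m$ as in Lemma~\ref{lmm:type}. Write $y=(y^-,y^+)$ with $y^-=(y_1,\dots,y_{\bar m})$. Let $\{\chi_l(y^-)\}$ be a smooth partition of unity on $[-1,1]^{\bar m}$ subordinate to the sets $\{\sum_{m\le\bar m}m^{-\gamma}|y_m-y^l_m|<r_l/2\}$. If $\chi_l(y^-)\neq0$ and $\|z^+\|_\gamma<r$, then $(y^-,z^+)$ lies in the $l$th ball.

\emph{Smoothing.} Let $\Omega=M^s/C_1$, with $C_1$ common to all balls. Let $\omega$ be a real Schwartz function on $\R^n$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Let $\zeta\in C_c^\infty(\R^n)$ equal $1$ near the closure of the real range of $g$. Define $\Phi_j^\Omega=(\zeta\Phi_j)*\Omega^n\omega(\Omega\,\cdot)$. On the range of $g$,
\[
|\Phi_j-\Phi_j^\Omega|\lesssim\Omega^{-1}\ \text{ in case (i)},\qquad |\Phi_j-\Phi_j^\Omega|(x)\lesssim\Omega^{-\beta}(1+\Omega|x|)^{-3}\ \text{ in case (ii)}.
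\]
The second estimate follows by scaling and Taylor expansion, since $\Phi_j$ is homogeneous of degree $\beta$ and smooth off the origin, and the moments of $\omega$ of positive order vanish. Replace $\Phi_j$ by $\Phi_j^\Omega$ in each representation \eqref{eq:form}, and sum these with the weights $\chi_l$. The resulting function $f^\Omega$ satisfies
\[
\|f-f^\Omega\|_{L^q_\nu}\lesssim\Omega^{-\beta-d/q}.
\]

\emph{Approximation.} The function $\Phi_j^\Omega(g)$ is an integral of $e^{\iu\xi\cdot g}$ over $|\xi|\le\Omega$ against a bounded density. For real $y^-$,
\[
|\xi\cdot\operatorname{Im}g(y^-,z^+)|\le\sum_{m>\bar m}(M/m)^s|\operatorname{Im}z_m|.
\]
So Lemma~\ref{lmm:type} applies to constant multiples of $h_0$ and $h_je^{\iu\xi\cdot g}$. For each $y^-$ it gives a polynomial in $y^+$, with index set $\cA$ independent of $y^-$, that approximates $f^\Omega(y^-,\cdot)$ with error $O(\Omega^Ce^{-M})$. We may take its real part.

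The Lipschitz constant of $f^\Omega$ in $y^-$ is $O(\Omega^C)$. Hence its tensor Bernstein polynomial in $y^-$, of degree $n_\Omega$ equal to a sufficiently high power of $\Omega$, has uniform error $O(\Omega^{-3})$. That polynomial is a convex combination of the functions $f^\Omega(y^-,\cdot)$ at grid points $y^-$, and we replace each of them by its approximation. The total error is $O(\Omega^{-\beta-d/q})$. The index set $\{0,\dots,n_\Omega\}^{\bar m}\times\cA$ is monotone and has at most $e^{CM}$ elements. Taking $M\asymp\log N$ completes the proof.
\end{proof}

\section{Lower bounds at a crossing}\label{sec:lower}

Let $y^*\in\Gamma^\circ$ be a regular crossing of $\mu_i$ and $\mu_{i+1}$, of codimension $d$, with eigenvectors $v_1,v_2$. We assume that there are $s>0$, $\gamma\in(1,\varsigma]$ and indices $m_1<m_2<\cdots$ such that, uniformly for $z$ near $y^*$ in $X_\gamma$,
\begin{equation}\label{eq:split}
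\|\partial_{m_k}K(z)\|_{H\to H}\lesssim k^{-s}\lesssim|b_{m_k}(v_1,v_1)-b_{m_k}(v_2,v_2)|,\qquad k\in\N.
\end{equation}
For $m_k=k$ and $s=\varsigma$ the left inequality is automatic, and the right one says that the decay in \eqref{eq:standing} is attained.

By Lemma~\ref{lmm:reduction} there is $C_1\ge1$ such that $|\partial_{m_k}g(z)|\le C_1k^{-s}$ near $y^*$ and $|\partial_{m_k}g_1(y^*)|\ge k^{-s}/C_1$. Let $\Xi\subset\R^d$ be the closed ball of radius $1/(2C_1^2)$ around the first unit vector. For $\xi\in\Xi$ we have
\begin{equation}\label{eq:xi}
|\xi|\le2,\qquad\xi_1>0,\qquad|\xi\cdot\partial_{m_k}g(y^*)|\ge k^{-s}/(2C_1).
\end{equation}

\subsection{Correlation with product functions}

At frequency $M^s$, about $M$ parameters each turn the phase of $e^{\iu M^s\xi\cdot g}$ by an amount of order one. A real factor $\phi_m$ cannot follow such a turn, and the $M$ losses multiply.

\begin{lmm}\label{lmm:corr}
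There are $r>0$ and $\vartheta\in(0,1)$ with the following property. Let $\chi\colon\Gamma\to[0,1]$ be a continuous function of finitely many variables that vanishes where $\|y-y^*\|_\gamma\ge r$. Then for all large integers $M$, all $\xi\in\Xi$ and all product functions $\phi$,
\[
\Big|\int_\Gamma\chi\,e^{\iu M^s\xi\cdot g}\phi\,d\nu\Big|\le\vartheta^M.
\]
\end{lmm}

\begin{proof}
The functions $\cos(tx)$ and $\sin(tx)$ are orthogonal in $L^2([-1,1],dx/2)$, and their squared norms are $\frac12(1\pm\frac{\sin2t}{2t})$. By Bessel's inequality there is $\theta<1$ such that
\begin{equation}\label{eq:theta}
\Big|\int_{-1}^1e^{\iu tx}\varphi(x)\,\frac{dx}2\Big|\le\theta
\end{equation}
for every real $\varphi$ of unit norm and all $|t|\ge2^{-s}/(2C_1)$. Choose $R>1$ and then $\varepsilon>0$ so that
\[
\vartheta:=e^{\varepsilon R}\Big(\theta+\frac1{R-1}\Big)<1.
\]
The analytic functions $k^s\partial_{m_k}g$ are uniformly bounded near $y^*$, and hence equicontinuous there. Choose $r$ so that
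\begin{equation}\label{eq:equi}
k^s|\partial_{m_k}g(z)-\partial_{m_k}g(y^*)|\le\varepsilon/2\qquad\text{for }\|z-y^*\|_\gamma<2r,\quad k\in\N.
\end{equation}

Let $I=\{m_k:M<k\le2M\}$. Take $M$ so large that $\chi$ does not depend on the variables in $I$ and $(R+1)\sum_{m\in I}m^{-\gamma}<r$. Freeze the other variables at values for which $\chi\ne0$, and regard $g$ as a function of $z\in\C^I$. On the polydisc $|z_m|\le R$ the estimate \eqref{eq:equi} applies. With $t_m=M^s\xi\cdot\partial_mg(y^*)$, it gives
\[
\Big|M^s\xi\cdot(g(z)-g(0))-\sum_{m\in I}t_mz_m\Big|\le\varepsilon RM.
\]
Since $g(0)$ is real, Cauchy's estimates show that
\[
e^{\iu M^s\xi\cdot g(z)}=e^{\iu\sum_{m\in I}t_mz_m}\sum_\alpha c_\alpha z^\alpha,\qquad|c_\alpha|\le e^{\varepsilon RM}R^{-|\alpha|}.
\]
Integrate termwise against $\prod_{m\in I}\phi_m$. A variable with $\alpha_m=0$ contributes a factor of modulus at most $\theta$, by \eqref{eq:xi} and \eqref{eq:theta}. Any other variable contributes at most $1$. The integral over the variables in $I$ is therefore bounded by $e^{\varepsilon RM}(\theta+\sum_{j\ge1}R^{-j})^M=\vartheta^M$. The product of the remaining factors of $\phi$ has $L^1$ norm at most one.
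\end{proof}

\subsection{Logarithmic lower bounds}

\begin{thm}\label{thm:lower}
Assume \eqref{eq:standing}. Let $y^*\in\Gamma^\circ$ be a regular crossing of $\mu_i$ and $\mu_{i+1}$ of codimension $d$ that satisfies \eqref{eq:split}. Let $J$ be a finite set containing exactly one of $i$ and $i+1$, and put $\pi_J(y)=(P_J(y)v_1,v_1)_H$. Then for $1\le q\le\infty$, $N\ge2$ and $j\in\{i,i+1\}$,
\[
T_N(\mu_j)_q\gtrsim(\log N)^{-s(1+d/q)},\qquad T_N(\pi_J)_q\gtrsim(\log N)^{-sd/q}.
\]
The first bound also holds for $E_N(\mu_j)_q$, and the second for $E_N(\pi_J)_q$ and $E_N(P_Jv_1)_q$.
\end{thm}

\begin{proof}
Take $\psi\in C_c^\infty(\R^d)$, supported in $\Xi$, with $\psi\ge0$ and $\int\psi=1$. Put $\Psi(x)=\int\psi(\xi)e^{\iu\xi\cdot x}d\xi$. All moments of $\Psi$ vanish because $0\notin\Xi$. Away from the origin, the Fourier transform of $|x|$ is a nonzero multiple of $|\xi|^{-d-1}$. Since $x_1/|x|=\partial_1|x|$ and $\xi_1>0$ on $\Xi$, it follows that
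\[
\Lambda_1:=\int|x|\,\Psi\,dx\ne0,\qquad\Lambda_0:=\int\frac{x_1}{|x|}\,\Psi\,dx\ne0.
\]

The eigenvalues are given near $y^*$ by \eqref{eq:local}. By \eqref{eq:localP}, where $g\ne0$ we have
\[
\pi_J=\frac12\mp\frac{g_1}{2|g|}+\varrho,\qquad\varrho(y)\to0\ \text{ as }y\to y^*.
\]
Indeed, $e_1(y)\to v_1$, and the indices of $J$ other than $i,i+1$ contribute at most $\|(I-P_{\{i,i+1\}}(y))v_1\|_H^2$.

Choose $d$ coordinates $y^\flat$ for which the corresponding vectors $\partial_mg(y^*)$ are independent, and write $y=(y^\flat,y')$. Decrease the radius $r$ of Lemma~\ref{lmm:corr} so that two further conditions hold for $\|y-y^*\|_\gamma<r$. First, $|\varrho|\le|\Lambda_0|/(4\|\Psi\|_{L^1})$. Second, for each $y'$ the map $y^\flat\mapsto g(y^\flat,y')$ is a diffeomorphism onto its image, with uniform bounds on its derivatives and those of its inverse. Take a smooth $\chi$ as in that lemma, with $\chi(y^*)=1$ and with compact support in $(-1,1)^d$ in the variables $y^\flat$. This is possible because $y^*$ is interior and $\sum_mm^{-\gamma}<\infty$. Our test function is
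\[
G(y)=\chi(y)\Psi(\Omega g(y)),\qquad\Omega=M^s.
\]

The substitution $x=g(y^\flat,y')$ turns $\chi\,d\nu$ into $w(x,y')\,dx\,d\nu(y')$. Here $w\ge0$ is smooth and compactly supported in $x$, with bounds uniform in $y'$. By the implicit function theorem, $w(0,y')>0$ for $y'$ in a nonempty relatively open set. Hence $W:=\int w(0,y')\,d\nu(y')>0$. Rescaling $x$ and expanding at $x=0$ gives, as $\Omega\to\infty$,
\begin{gather*}
\int g_0G\,d\nu=O(\Omega^{-d-2}),\qquad\int|g|G\,d\nu=\Omega^{-d-1}(W\Lambda_1+o(1)),\\
\int G\,d\nu=o(\Omega^{-d}),\qquad\int\frac{g_1}{|g|}G\,d\nu=\Omega^{-d}(W\Lambda_0+o(1)),\qquad\int|G|\,d\nu=\Omega^{-d}(W\|\Psi\|_{L^1}+o(1)).
\end{gather*}
Let $(f,\beta)$ be $(\mu_j,1)$ or $(\pi_J,0)$. These relations and the bound on $\varrho$ imply, for large $M$,
\begin{equation}\label{eq:signal}
\Big|\int fG\,d\nu\Big|\gtrsim\Omega^{-d-\beta},\qquad\|G\|_{L^{q'}_\nu}\lesssim\Omega^{-d/q'},\qquad\frac1q+\frac1{q'}=1.
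\end{equation}

Now let $p=\sum_lc_l\phi_l$ with $\sum_l|c_l|\le N$. The function $G$ is an average of the functions $\chi e^{\iu\Omega\xi\cdot g}$, $\xi\in\Xi$. Lemma~\ref{lmm:corr} thus gives $|\int pG\,d\nu|\le N\vartheta^M$. For $M=\lceil2\log N/\log(1/\vartheta)\rceil$ this is at most $\vartheta^{M/2}=o(\Omega^{-d-1})$. By \eqref{eq:signal} and H\"older's inequality,
\[
\|f-p\|_{L^q_\nu}\gtrsim\Omega^{-\beta-d/q}\asymp(\log N)^{-s(\beta+d/q)}
\]
for large $N$. The bound extends to all $N\ge2$ because $T_N$ is nonincreasing in $N$. The claims about $E_N$ follow from Lemma~\ref{lmm:compare} and from taking the inner product with $v_1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} have the same exponents. They give the exact orders whenever both apply with the same $s$.

\subsection{Application to eigenspace computation}

A different choice of basis does not restore algebraic convergence.

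\begin{cor}\label{cor:basis}
Under the assumptions of Theorem~\ref{thm:lower}, every measurable orthonormal basis $w_1,\dots,w_S$ of $U_J$ satisfies $\max_jE_N(w_j)_2\gtrsim(\log N)^{-sd}$.
\end{cor}

\begin{proof}
Suppose that $\|w_j-p_j\|_{L^2_\nu}\le\varepsilon\le1$, where each $p_j$ has a monotone index set of size at most $N$. We have $\pi_J=\sum_j(w_j,v_1)_H^2$. The polynomial $\sum_j(p_j,v_1)_H^2$ has a monotone index set of size at most $SN^2$, and its $L^1_\nu$ distance from $\pi_J$ is at most $3S\varepsilon$. Apply Theorem~\ref{thm:lower} with $q=1$.
\end{proof}

The bound also affects isolated eigenspaces with a small gap.

\begin{cor}\label{cor:avoided}
Let $\ell(y)=\sum_m(m+1)^{-\varsigma}y_m$ with $\varsigma\ge2$, let $0<\delta<1$, and consider
\[
B(y)=\begin{pmatrix}2+\ell(y)&\delta\\ \delta&2-\ell(y)\end{pmatrix}.
\]
The lowest eigenvalue is isolated, with gap at least $2\delta$. There is $c>0$, depending only on $\varsigma$, such that the canonical basis vector $\hat u(y)=P_{\{1\}}(y)u_1(0)$ satisfies
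\[
E_N(\hat u)_2\ge\delta^{1/2}\qquad\text{for }2\le N\le\exp(c\,\delta^{-1/\varsigma}).
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:lower}, applied to the family with $\delta=0$, gives $E_N(\mathbf 1_{\{\ell<0\}})_2\gtrsim(\log N)^{-\varsigma/2}$. For $\delta>0$ and $u_1(0)=(1,-1)/\sqrt2$, the first component of $\sqrt2\,\hat u$ is $\frac12\big(1-(\ell-\delta)/\sqrt{\ell^2+\delta^2}\big)$. It differs from $\mathbf 1_{\{\ell<0\}}$ by $O(\delta/(\delta+|\ell|))$. Since $\ell$ has a bounded density, this difference is $O(\delta^{1/2})$ in $L^2_\nu$. The triangle inequality gives the claim.
\end{proof}

For this family, the constant in any estimate $E_N(\hat u)_2\le C_\delta N^{-\rho}$ with fixed $\rho>0$ must therefore grow at least exponentially in $\delta^{-1/\varsigma}$.

\section{Examples: stochastic diffusion equation}\label{sec:examples}

Let $D=(0,1)^2$, $V=H^1_0(D)$, $H=L^2(D)$ and $b_m(u,v)=\int_Da_m\nabla u\cdot\nabla v\,dx$. We use the following consequence of integration by parts. For $Y\in W^{1,1}(D)$ and $\|\eta\|_\infty\le1$, put $Y_\eta(x_1)=\int_0^1Y(x_1,x_2)\eta(x_2)\,dx_2$. Then
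\begin{equation}\label{eq:parts}
k\pi\int_DY\sin(k\pi x_1)\eta(x_2)\,dx=Y_\eta(0)-(-1)^kY_\eta(1)+\int_0^1Y_\eta'(x_1)\cos(k\pi x_1)\,dx_1.
\end{equation}
The right side is $O(\|Y\|_{W^{1,1}})$. For fixed $Y$ and $\eta$, its last term tends to zero as $k\to\infty$.

\begin{lmm}\label{lmm:order}
Assume \eqref{eq:standing}. Let $a_0$ be Lipschitz and let $a_m=c_m\sin(k_m\pi x_1)\eta_m(x_2)$, with $k_m\in\N$, $\|\eta_m\|_\infty\le1$ and $\|a_m\|_{W^{1,\infty}}\lesssim m^{-\gamma}$ for some $\gamma\in(1,\varsigma]$. Then $\|\partial_mK(z)\|_{H\to H}\lesssim|c_m|/k_m$ uniformly near $\Gamma$ in $X_\gamma$.
\end{lmm}

\begin{proof}
For $y\in\Gamma$ the coefficient is Lipschitz and positive, and $D$ is convex. Hence $B(y)\colon H^2\cap H^1_0\to L^2$ is an isomorphism \cite[Theorem~3.2.1.2]{Grisvard}. As an operator between these spaces, $B(z)$ is continuous in $z\in X_\gamma$. By compactness, $K(z)\colon L^2\to H^2$ is uniformly bounded near $\Gamma$. For $f_1,f_2\in L^2$ we have
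\[
(\partial_mK(z)f_1,f_2)_H=-\int_Da_mY\,dx,\qquad Y=\nabla(K(z)f_1)\cdot\nabla(K(z)f_2),
\]
and $\|Y\|_{W^{1,1}}\lesssim\|f_1\|_H\|f_2\|_H$. Now apply \eqref{eq:parts}.
\end{proof}

\subsection{A coefficient that depends on one coordinate}

\begin{thm}\label{thm:model}
In Example~\ref{ex:model} let $\hat u(y)=P_{\{2\}}(y)v_1$, where $v_1=2\sin(2\pi x_1)\sin(\pi x_2)$. For $1\le q\le\infty$, $N\ge2$ and $j\in\{2,3\}$,
\[
E_N(\mu_j)_q\asymp(\log N)^{-(\varsigma+1)(1+1/q)},\qquad E_N(\hat u)_q\asymp(\log N)^{-(\varsigma+1)/q}.
\]
The second relation holds in both $L^2(D)$ and $H^1_0(D)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lmm:order} with $\gamma=\varsigma-1$, the family has order $s=\varsigma+1$. The spaces $H_k=\{\varphi(x_1)\sin(k\pi x_2)\}$ are mutually orthogonal and invariant under $K(y)$. Put $\bar\kappa=\sum_{m\ge2}m^{-3}<3/13$. By the min-max principle, the $j$th eigenvalue $\lambda_{(j,k)}(y)$ in $H_k$ lies between the two numbers $(1\pm\bar\kappa)a_0\pi^2(j^2+k^2)$. Since $2(1+\bar\kappa)<5(1-\bar\kappa)$ and $5(1+\bar\kappa)<8(1-\bar\kappa)$, the eigenspace $U_{\{2,3\}}$ is isolated and $\{\mu_2,\mu_3\}=\{\lambda_{(2,1)},\lambda_{(1,2)}\}$.

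Consider any point at which $\mu_2=\mu_3=\lambda$. Take the normalized eigenvectors $v_1=\sqrt2\varphi(x_1)\sin(\pi x_2)$ and $v_2=\sqrt2\psi(x_1)\sin(2\pi x_2)$. Invariance of $H_1$ and $H_2$ gives $g_2\equiv0$. Also
\[
b_m(v_1,v_1)-b_m(v_2,v_2)=(m+1)^{-\varsigma}\int_0^1w(t)\sin(m\pi t)\,dt,\qquad w=\varphi'^2+\pi^2\varphi^2-\psi'^2-4\pi^2\psi^2.
\]
The crossing is regular of codimension one provided that $w\not\equiv0$. Suppose that $w(0)=0$, so that $\varphi'(0)^2=\psi'(0)^2=:p^2>0$. The equations
\[
(a\varphi')'=(\pi^2a-\lambda)\varphi,\qquad(a\psi')'=(4\pi^2a-\lambda)\psi
\]
give $a^2(\varphi'^2-\psi'^2)=-3\pi^2a(0)^2p^2t^2+o(t^2)$. Hence $w(t)=-6\pi^2p^2t^2+o(t^2)$, and $w\not\equiv0$. The upper bounds now follow from Theorem~\ref{thm:upper}(ii).

At $y=0$ we have $\varphi=\sqrt2\sin(2\pi t)$ and $\psi=\sqrt2\sin(\pi t)$, so $w=3\pi^2(\cos2\pi t+\cos4\pi t)$. For odd $m$,
\[
\int_0^1w(t)\sin(m\pi t)\,dt=6\pi m\Big(\frac1{m^2-4}+\frac1{m^2-16}\Big).
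\]
Thus \eqref{eq:split} holds with $m_k=2k+3$ and $s=\varsigma+1$, and Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

\subsection{A general coefficient in the unit square}\label{sec:general}

Let $(k_m,l_m)$ enumerate $\N^2$ in order of increasing $k+l$. We consider
\begin{equation}\label{eq:general}
a(x,y)=a_0(x)+\tau\sum_{m\ge1}(m+1)^{-\varsigma}\sin(k_m\pi x_1)\sin(l_m\pi x_2)\,y_m.
\end{equation}
Here $\varsigma>3/2$, $\tau>0$, and $a_0$ is any Lipschitz function with $\min a_0>\tau\sum_m(m+1)^{-\varsigma}$. Then \eqref{eq:standing} holds, and Lemma~\ref{lmm:order} applies with $\gamma=\varsigma-1/2$. We write $m(k,l)$ for the index of the pair $(k,l)$. For fixed $l$ we have $m(k,l)\asymp k^2$.

\begin{lmm}\label{lmm:boundary}
Let $u$ and $v$ be nonzero eigenfunctions of $B(y)$, $y\in\Gamma$. There is $l\in\N$ such that $|b_{m(k,l)}(u,v)|\asymp k^{-2\varsigma-1}$ for all large $k$ of one parity.
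\end{lmm}

\begin{proof}
Both functions belong to $H^2(D)$, so $Y=\nabla u\cdot\nabla v\in W^{1,1}(D)$. They are $C^1$ up to the open side $\{0\}\times(0,1)$ by \cite[Corollary~8.36]{GT}, and on this side $Y=\partial_1u\,\partial_1v$.

Suppose that this trace vanished identically. Then one of $\partial_1u$ and $\partial_1v$ would vanish on a segment. The corresponding eigenfunction, extended by zero across the segment, would solve an elliptic equation with Lipschitz coefficients and vanish on an open set. Unique continuation \cite[Theorem~17.2.6]{Hormander} would force it to vanish everywhere, a contradiction.

Hence $Y_\eta(0)\ne0$ for some $\eta=\sin(l\pi x_2)$. At least one of the two numbers $Y_\eta(0)\pm Y_\eta(1)$ is then nonzero, and the claim follows from \eqref{eq:parts}.
\end{proof}

To treat higher multiplicities, call a linear space $\cW$ of real symmetric $n\times n$ matrices \emph{nondegenerate} if $I\in\cW$ and, for all nonzero $u,v\in\R^n$, some $Z\in\cW$ satisfies $v^TZu\ne0$. This property passes to compressions onto subspaces. We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of a matrix.

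\begin{lmm}\label{lmm:cone}
Let $A$ be a real-analytic family of symmetric $n\times n$ matrices near $0\in\R^p$, with $n\ge2$. Suppose that $A(0)$ is scalar, and that $I$ and the matrices $\partial_mA(0)$ span a nondegenerate space $\cW$. Then, for each $1\le r<n$, the eigenvalues $\lambda_r$ and $\lambda_{r+1}$ have regular crossings of codimension two arbitrarily close to $0$.
\end{lmm}

\begin{proof}
We use induction on $n$. Let $n=2$. If the vectors $\partial_mg(0)$ did not span $\R^2$, a rotation of the basis would make all the matrices $\partial_mA(0)$ diagonal. This contradicts nondegeneracy, so $0$ itself is a crossing of the required kind.

Let $n\ge3$. We first claim that some nonscalar $Z\in\cW$ has $\lambda_r(Z)=\lambda_{r+1}(Z)$. By a theorem of Hopf \cite{Hopf}, a symmetric bilinear map $\R^n\times\R^n\to\R^k$ without zero divisors has $k\ge n+2$ when $n\ge3$. The space $\cW_0$ of traceless matrices in $\cW$ therefore has dimension $n_0\ge n+1$.

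Suppose that $\lambda_r<\lambda_{r+1}$ on the unit sphere of $\cW_0$. Replacing $Z$ by $-Z$ shows the same for $n-r$, so we may assume that $2r\le n$. Let $\Pi(Z)$ be the projection onto the lowest $r$ eigenvectors. Then $Q(Z)=\Pi(Z)-\Pi(-Z)$ is continuous, odd, symmetric and of rank $2r$. Its ranges form a subbundle $F$ of the trivial bundle of rank $n$ over $\R P^{n_0-1}$. Moreover, $Q$ defines an isomorphism $L\otimes F\cong F$, where $L$ is the tautological line bundle.

The total Stiefel--Whitney classes satisfy $w(F)w(F^\perp)=1$ in $\mathbb Z_2[t]/(t^{n_0})$. Their degrees add up to at most $n<n_0$. So the identity holds in the polynomial ring, and $w(F)=1$. But then $w_{2r}(L\otimes F)=t^{2r}\ne0=w_{2r}(F)$. This contradiction proves the claim.

Consider the linear family $Z(x)=\sum_mx_m\partial_mA(0)$. By the claim, there is $x_0$ at which $\lambda_r=\lambda_{r+1}$ with some multiplicity $n'<n$. Reduce $Z$ near $x_0$ to an $n'\times n'$ family as in Lemma~\ref{lmm:reduction}, after adding a multiple of $I$. The derivatives of the reduced family at $x_0$ are the compressions of the $\partial_mA(0)$. By induction, $\lambda_r$ and $\lambda_{r+1}$ have a regular crossing of codimension two for $Z$ at some point $x_1$.

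Such a crossing is a regular zero of $g$, and so it persists under perturbations that are small in $C^1$. As $\varepsilon\to0$, the families $(A(\varepsilon x)-A(0))/\varepsilon$ converge to $Z(x)$ in $C^1$ near $x_1$. Hence $A$ has such a crossing near $\varepsilon x_1$ for all small $\varepsilon>0$.
\end{proof}

\begin{thm}\label{thm:converse}
Consider the diffusion operator with coefficient \eqref{eq:general}, and let $J\subset\N$ be finite.
\begin{enumerate}
\item[(i)] If $U_J$ is isolated, it has an orthonormal basis $\{w_j\}$ with $E_N(w_j)_\infty\lesssim N^{-\rho}$ for all $\rho<\varsigma-1$.
\item[(ii)] If an eigenvalue with index in $J$ meets an eigenvalue with index outside $J$ at some point of $\Gamma^\circ$, then every measurable orthonormal basis $\{w_j\}$ of $U_J$ satisfies
\[
\max_jE_N(w_j)_2\gtrsim(\log N)^{-4\varsigma-2}.
\]
\item[(iii)] If $\mu_i$ is multiple at some point of $\Gamma^\circ$, then both $T_N(\mu_i)_2$ and $E_N(\mu_i)_2$ are $\gtrsim(\log N)^{-4\varsigma-2}$.
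\end{enumerate}
For given $a_0$, $\varsigma$ and $J$, either (i) or (ii) applies for every admissible $\tau$, with at most one exception.
\end{thm}

\begin{proof}
Part (i) is Remark~\ref{rmk:isolated}. In (ii), there is an index $i$ such that $J$ contains exactly one of $i$ and $i+1$, and $\mu_i=\mu_{i+1}$ at an interior point. Part (iii) leads to the same situation with a one-element set $J$.

By Lemma~\ref{lmm:boundary}, the identity and the matrices of the forms $b_m$ on the eigenspace at this point span a nondegenerate space. Finitely many of the forms suffice to span it. Vary only the corresponding parameters, and apply Lemmas~\ref{lmm:reduction} and~\ref{lmm:cone}. We obtain a point $y^*\in\Gamma^\circ$ at which $\mu_i$ and $\mu_{i+1}$ have a regular crossing of codimension two.

Let $v_1,v_2$ be orthonormal eigenvectors at $y^*$. Apply Lemma~\ref{lmm:boundary} to $u=v_1+v_2$ and $v=v_1-v_2$, for which $b_m(u,v)=b_m(v_1,v_1)-b_m(v_2,v_2)$. Along the resulting indices $m(k,l)$, Lemma~\ref{lmm:order} gives $\|\partial_{m(k,l)}K(z)\|_{H\to H}\lesssim k^{-2\varsigma-1}$. Thus \eqref{eq:split} holds with $s=2\varsigma+1$. Corollary~\ref{cor:basis} and Theorem~\ref{thm:lower}, with $d=q=2$, prove (ii) and (iii).

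Finally, if the gap closes at $y\in\Gamma$ for the amplitude $\tau$, then for every $\tau'>\tau$ it closes at the interior point $(\tau/\tau')y$. So at most one amplitude escapes both (i) and (ii).
\end{proof}

\section{Conclusions and future prospects}\label{sec:conclusions}

With countably many parameters of algebraically decaying influence, a regular interior crossing that these parameters split changes the convergence of polynomial approximations from algebraic to logarithmic. We have found the exact logarithmic orders under the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and verified these hypotheses for the model problem of \cite{GHL}. For the coefficient \eqref{eq:general}, any interior closing of the gap rules out algebraic convergence. These results quantify the gain from first approximating an isolated eigenspace and then diagonalizing. For the model problem this procedure reaches accuracy $\varepsilon$ in $\mu_2$ with a number of polynomials that is a power of $1/\varepsilon$. Direct approximation needs a number that is exponential in a power of $1/\varepsilon$.

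Three questions remain open. The upper bounds concern best approximation, and we have not shown that a collocation operator attains them. The exponent in Theorem~\ref{thm:converse} comes from a sparse subsequence of the parameters and is probably not optimal. Finally, at the one exceptional amplitude the gap closes only on the boundary of $\Gamma$, and the rate in that case is not determined here.

\end{document}
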